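\documentclass[1p,final]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\hf}{\mathrm{hf}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\begin{frontmatter}

\title{Optimal codebooks from additive sets of $\Z_4$-valued quadratic forms:\\
the classification in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Complete sets of generalized bent $\Z_4$-valued quadratic forms give $(2^{2m}+2^m,2^m)$ codebooks that meet the Levenshtein bound. The additive sets among them correspond to symplectic semifield spreads and to commutative semifields of even order, and the known ones all come from chains of subfields. This paper classifies the additive sets of dimension three over a subfield $\F_q$: for every even $q\ge 4$ there are exactly two. Equivalently, $\PG(5,q)$ has exactly two symplectic semifield spreads, and a commutative semifield of even order and dimension three over its middle nucleus is isotopic to Knuth's semifield. Dimension two was settled by Cohen and Ganley in 1982, while the earlier general results in dimension three need assumptions on the centre. As a complement, we show that a proper commutative semifield of even order and dimension $n$ over its centre has fewer than $9n^{13/3}$ central elements.
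\end{abstract}

\end{frontmatter}

\section{Introduction}

An $(N,K)$ codebook $\mathcal C$ consists of $N$ unit vectors of $\mathbb C^K$. For multiple access communication and compressed sensing one wants the quantity
$$I_{\max}(\mathcal C)=\max_{\mathbf c\ne \mathbf c'\in\mathcal C}|\mathbf c\,\mathbf c'^{H}|$$
to be small. When $N>K^2$, the limit is the Levenshtein bound
$$I_{\max}(\mathcal C)\ge\sqrt{\frac{2N-K^2-K}{(N-K)(K+1)}}.$$
For $K=2^m$ this bound is met, with $N=2^{2m}+2^m$ and six letters, as soon as one has $2^m$ quadratic forms $\F_{2^m}\to\Z_4$ whose differences are generalized bent \cite{CCKS97,HY17}. We call such a set \emph{complete}. Known complete sets include:
\begin{itemize}
\item the set that defines the $\Z_4$-Kerdock code \cite{HKCSS94};
\item the sets $\{f(ax):a\in\F_{2^m}\}$ of Heng and Yue \cite{HY17} and of Qi, Mesnager and Tang \cite{QMT19}, where $f$ is built from a chain of subfields of odd index (compare the spreads in \cite{KW10});
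\item the \emph{additive} sets of Kantor \cite{K82} and of Kantor and Williams \cite{KW04}, which are built from the same chains.
\end{itemize}
Further examples are surveyed in \cite{K12}. The authors of \cite{QMT19} ask for optimal codebooks obtained by other methods. We study how much room there is for other methods among the additive sets.

Additive sets are those whose quaternary code is $\Z_4$-linear. They correspond to symplectic semifield spreads and to commutative semifields \cite{K03}. A set whose forms are defined over $\F_q$ in $n$ variables gives a spread of $\PG(2n-1,q)$, and a semifield of order $q^n$ whose middle nucleus contains $\F_q$. Many unrelated families of commutative semifields of odd order are known. In even order, every example that we know of comes from a chain of subfields, the first being Knuth's semifield \cite{Kn65}. The following classification results are known in even order:
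\begin{itemize}
\item no commutative semifield has dimension two over its middle nucleus, by Cohen and Ganley \cite{CG82};
\item none has dimension three over its centre, by Menichetti's theorem \cite{M77}, and none has dimension four over a centre with at most $8$ elements \cite{LS22};
\item a commutative semifield of order $r^{3t}$, with $\F_{r^t}$ in its middle nucleus and $\F_r$ in its centre, is a field if $t=2$ and $r\ge 2^{14}$, by Capparelli and Pepe \cite{CP15}, or if $r>2\cdot 3^{4t}$, by Pepe \cite{P19}.
\end{itemize}
The last results belong to the study of symplectic semifield spreads of $\PG(5,q)$, for which see also \cite{LMPT11}. They count points on a variety over the centre, so they cannot reach a small centre such as $\F_2$. That is the case in which a proper example exists.

This paper solves the problem in dimension three, with no assumption on the centre or on the size of $q$.
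\begin{itemize}
\item For every even $q\ge4$, there are exactly two symplectic semifield spreads of $\PG(5,q)$. They belong to the field and to Knuth's semifield, and they give two inequivalent optimal codebooks (Theorems \ref{main} and \ref{codebooks}).
\item As a complement for arbitrary dimension $n\ge 2$ over the centre, the centre of a commutative semifield of even order has fewer than $9n^{13/3}$ elements (Theorem \ref{centre}).
\end{itemize}
The main tool, Proposition \ref{window}, holds in every dimension. It turns the absence of singular matrices in a spread set into membership of certain products in a monomial ideal. These products lie in a polynomial ring, so one can pass to their lowest terms and use unique factorization.

Section 2 collects the background. Section 3 proves the ideal membership, and Section 4 derives the classification from it. Section 5 bounds the centre, and Section 6 says what remains open.

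\section{Preliminaries}

Throughout, $q=2^e$ and $m=en$, and $\tr_e^m$ is the trace from $\F_{2^m}$ to $\F_q$. For a vector or matrix $X$, we write $X^{[L]}$ for its entrywise $L$-th power.

\subsection{Codebooks from $\Z_4$-valued quadratic forms}

A $\Z_4$-valued quadratic form is a map $Q:\F_{2^m}\to\Z_4$ with
$$Q(x+y)=Q(x)+Q(y)+2B_Q(x,y),$$
where $B_Q$ is a symmetric $\F_2$-bilinear form. Every symmetric bilinear form occurs, and it determines $Q$ up to a summand $2\tr_1^m(\lambda x)$. The form $Q$ is generalized bent exactly when $B_Q$ is nondegenerate; see \cite[Section 2]{QMT19}. For example, let $\mathrm{Tr}_1^m$ be the trace of the Galois ring $\mathrm{GR}(4,m)$, and let $\widehat{x}$ be the Teichm\"uller lift of $x$. Then $\mathrm{Tr}_1^m(\widehat{\alpha x})$ has bilinear form $\tr_1^m(\alpha^2xy)$.

We always normalize a complete set $\cQ$ so that $0\in\cQ$. Its codebook $\mathcal C_{\cQ}$ consists of the standard basis of $\mathbb C^{2^m}$ and the vectors
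$$2^{-m/2}\Big((\sqrt{-1})^{Q(x)+2\tr_1^m(\lambda x)}\Big)_{x\in\F_{2^m}},\qquad Q\in\cQ,\ \lambda\in\F_{2^m}.$$
It has $I_{\max}=2^{-m/2}$ and meets the Levenshtein bound \cite{CCKS97,HY17}. It depends only on the forms $B_Q$.

\subsection{Additive sets, spreads and semifields}

We call $\cQ$ \emph{additive} if the forms $B_Q$ are closed under addition. We say that $\cQ$ has \emph{dimension $n$ over $\F_q$} if $B_Q(\lambda x,y)=B_Q(x,\lambda y)$ for all $Q\in\cQ$ and $\lambda\in\F_q$. In coordinates over $\F_q$ this means that $B_Q(x,y)=\tr_1^e(x^TM_Qy)$ for a unique symmetric matrix $M_Q$.

The object to classify is therefore an \emph{additive spread set}: an additive group $\cM$ of $q^n$ symmetric $n\times n$ matrices over $\F_q$ whose nonzero members are nonsingular. It need not be closed under multiplication by $\F_q$. The sets $\cM$ and $X^T\cM X$ with $X\in\mathrm{GL}_n(\F_q)$ are called equivalent.

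The following correspondences are standard \cite{K03}. The subspaces $x=0$ and $y=Mx$, $M\in\cM$, form a symplectic semifield spread of $\PG(2n-1,q)$, and every such spread arises in this way. If $(S,*)$ is a commutative semifield of order $q^n$ whose middle nucleus contains $\F_q$, then the forms
\begin{equation}\label{semifield}
(x,y)\mapsto\phi(x*y),\qquad \phi\in\mathrm{Hom}(S,\F_2),
\end{equation}
are those of an additive spread set. Every additive spread set arises in this way, and $\F_q$ lies in the centre of $S$ exactly when $\cM$ is an $\F_q$-space. Finally, two codebooks $\mathcal C_\cQ$ span unitarily equivalent sets of lines if and only if the affine planes of their spreads are isomorphic; see \cite{CCKS97} and \cite[Theorem 2.3]{K12}.

\begin{lemma}\label{diag}
Let $\cM$ be an additive spread set. For each $a\in\F_q^n$, exactly one member $M(a)$ of $\cM$ has diagonal $(a_1^2,\dots,a_n^2)$. The map $a\mapsto M(a)$ is additive.
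\end{lemma}
\begin{proof}
The pairing $(M,x)\mapsto\tr_1^e(x^TMx)$ is biadditive. If $x\ne0$, then $\cM x=\F_q^n$, so $x$ pairs nontrivially with some $M$. Both groups have order $q^n$, so the pairing is perfect. Hence $0$ is the only member of $\cM$ with zero diagonal.
\end{proof}

\subsection{Polynomials in characteristic two}

A \emph{form} is a homogeneous polynomial in $a_1,\dots,a_n$. For a power $L$ of $2$, let
$$\mm^{[L]}=(a_1^L,\dots,a_n^L).$$
This ideal is invariant under invertible linear substitutions, and membership in it is not affected by extending the field. The \emph{lowest form} of a nonzero polynomial is its nonzero homogeneous component of least degree. The lowest form of a product is the product of the lowest forms.

A nonzero form of degree at most $q$ does not vanish on all of $\F_q^n$, because its monomials remain distinct when each $a_i^q$ is replaced by $a_i$.

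Let $L\ge2$. As in \cite{KKPSSVW22}, a \emph{Frobenius form} is a form $h=\sum_i a_i^Lv_i$ with linear forms $v_i$. Its \emph{rank} is the dimension of the span of the $v_i$. Both notions are invariant under invertible linear substitutions. Rank one means that $h=z^Lv$ with nonzero linear forms $z$ and $v$.

\begin{lemma}\label{squarefree}
A Frobenius form of rank at least two is squarefree.
\end{lemma}
\begin{proof}
Write $h=\sum w_{ij}a_i^La_j$. Its partial derivatives $\sum_iw_{ij}a_i^L$ are $L$-th powers of linear forms, two of which are independent. So they have no common factor.
\end{proof}

\begin{lemma}\label{product}
Let $g=\sum_i a_i^Lg_i$ and $p=\sum_i a_i^Lp_i$, where the $g_i$ are forms of degree $\delta$, the $p_i$ are forms of degree $\delta'$, and $\delta+\delta'\le L$. If $gp\in\mm^{[2L]}$, then
$$p_ig+g_ip=\rho_i^L\qquad(1\le i\le n)$$
for some quadratic forms $\rho_i$. If $\delta+\delta'<L$, then all $\rho_i$ are zero.
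\end{lemma}
\begin{proof}
Put $r_{ij}=g_ip_j+g_jp_i$. Then $gp\equiv\sum_{i<j}(a_ia_j)^Lr_{ij}$ modulo $\mm^{[2L]}$. Suppose that $r_{ij}$ contains a monomial whose exponents are all below $L$. Its product with $(a_ia_j)^L$ lies outside $\mm^{[2L]}$. This product has exponent at least $L$ only in $a_i$ and $a_j$, so no other pair of indices can cancel it. This is a contradiction.

Hence $r_{ij}=w_{ij}^L$ for a linear form $w_{ij}$, which is zero if $\delta+\delta'<L$. Now $p_ig+g_ip=\sum_ja_j^Lr_{ij}=(\sum_ja_jw_{ij})^L$.
\end{proof}

\section{An ideal membership for additive spread sets}

In this section $\cM=\{M(a)\}$ is an additive spread set of any dimension $n\ge2$.

For elements $x_i$ and $\mu_{ij}=\mu_{ji}$ of a commutative ring, indexed by a finite set $I$, put
$$\hf_I(x;\mu)=\sum_{\pi}\ \prod_{\{i,j\}\in\pi}\mu_{ij}\prod_{i\in I\text{ not covered by }\pi}x_i,$$
where $\pi$ runs over all sets of disjoint pairs in $I$. In the determinant of a symmetric matrix in characteristic two, a permutation cancels its inverse unless the two are equal. Hence
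$$\det M(a)=P(a)^2,\qquad P(a)=\hf_{\{1,\dots,n\}}(a;M(a)).$$
In particular, $P(a)\ne0$ for all nonzero $a\in\F_q^n$.

The monomials $a_r^{2^t}$ with $1\le r\le n$ and $0\le t<e$ form a basis of the additive functions $\F_q^n\to\F_q$. For $0\le s<e$, let $\mu_{s,ij}$ be the linear combination of these monomials that represents the function $M(a)_{ij}^{2^s}$. Define the \emph{polynomial}
\begin{equation}\label{Ps}
P_s=\hf_{\{1,\dots,n\}}\big(a^{[2^s]};\mu_s\big)\in\F_q[a_1,\dots,a_n].
\end{equation}
It represents the function $P^{2^s}$. We do not reduce it any further.

We first prove an identity for an arbitrary commutative product. Let $V$ be an $\F_q$-space with basis $(\mathbf e_i)_{i\in I}$ and a commutative bilinear product, and let $R_v$ denote multiplication by $v$. Let $\mathcal A$ be a commutative associative $\F_q$-algebra. Let $\iota:V\to\mathcal A$ be a linear map with
\begin{equation}\label{square}
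\iota(\mathbf e_i\cdot \mathbf e_i)=\iota(\mathbf e_i)^2\qquad(i\in I).
\end{equation}
Put $x_i=\iota(\mathbf e_i)$ and $\mu_{ij}=\iota(\mathbf e_i\cdot\mathbf e_j)$. Let $\Lambda=\F_q[Y_i:i\in I]/(Y_i^2:i\in I)$, and write $Y^S=\prod_{i\in S}Y_i$. Define a linear map $\sigma:\Lambda\to\mathcal A$ by
$$\sigma(Y^{I\setminus S})=\hf_S(x;\mu)\qquad(S\subseteq I).$$
Extend the product and $\iota$ to $\Lambda\otimes V$ by $\Lambda$-linearity. The operator $J=1+\sum_jY_jR_{\mathbf e_j}$ is invertible, since the $Y_j$ are nilpotent. Define the $\Lambda$-linear map
$$\tau:\Lambda\otimes V\to\Lambda,\qquad\tau(f)=\mathrm{trace}(J^{-1}R_f).$$
The next lemma is integration by parts, combined with the computation behind Jacobi's classical divergence identity for an inverse Jacobian matrix.

\begin{lemma}\label{jacobian}
For all $v\in V$ we have $\iota(v)\,\sigma(1)=\sigma\big(\tau(J^{-1}v)\big)$.
\end{lemma}
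\begin{proof}
In $\mathcal A\otimes\Lambda$ put
$$E=\prod_i(1+x_iY_i)\prod_{\{i,j\},\,i\ne j}(1+\mu_{ij}Y_iY_j).$$
For $\lambda\in\Lambda$, the element $\sigma(\lambda)$ is the coefficient of $Y^I$ in $\lambda E$. In characteristic two, $\partial_i=\partial/\partial Y_i$ is a derivation of $\Lambda$, and each factor of $E$ is its own inverse. Using (\ref{square}) we get
$$\partial_iE=\Big(x_i+x_i^2Y_i+\sum_{j\ne i}\mu_{ij}Y_j\Big)E=\iota(J\mathbf e_i)\,E.$$
Let $f=J^{-1}v=\sum_if_i\mathbf e_i$. Then
$$\sum_i\partial_i(f_iE)=\Big(\sum_i\partial_if_i\Big)E+\iota(v)E.$$
The coefficient of $Y^I$ on the left is zero. Hence $\iota(v)\sigma(1)=\sigma(\sum_i\partial_if_i)$.

Differentiating $Jf=v$ gives $\partial_if=J^{-1}R_{\mathbf e_i}f$. By commutativity this equals $J^{-1}R_f\mathbf e_i$. Taking the $i$-th coordinate and summing over $i$ gives $\sum_i\partial_if_i=\tau(f)$.
\end{proof}

\begin{proposition}\label{window}
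Let $1\le\ell\le e-1$ and $L=2^\ell$. Then
$$a_i\,P_0P_1\cdots P_{\ell-1}\in\mm^{[L]}\qquad(1\le i\le n).$$
Hence every homogeneous component of $P_0\cdots P_{\ell-1}$ of degree less than $n(L-1)$ lies in $\mm^{[L]}$.
\end{proposition}
\begin{proof}
We apply Lemma \ref{jacobian} twice.

First let $I=\{0,\dots,e-1\}\times\{1,\dots,n\}$, and let $\mathcal A$ be the algebra of functions $\F_q^n\to\F_q$. Put $\iota(\mathbf e_{s,i})=a_i^{2^s}$. Then $\iota$ is a bijection from $V$ onto the additive functions. Define
$$\mathbf e_{s,i}\cdot\mathbf e_{s,j}=\iota^{-1}(\mu_{s,ij}),\qquad \mathbf e_{s,i}\cdot\mathbf e_{t,j}=0\quad(s\ne t).$$
Condition (\ref{square}) holds because $M(a)_{ii}=a_i^2$.

The $q^n$ products $x^S=\prod_{i\in S}x_i$ are the reduced monomials in $a$, so they form a basis of $\mathcal A$. Since the square of each $x_i$ is some $x_j$, a product of $r$ additive functions is a combination of the $x^S$ with $|S|\le r$. Thus $\hf_S(x;\mu)$ is $x^S$ plus a combination of the $x^{S'}$ with $|S'|<|S|$. Therefore $\sigma$ is bijective.

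We have $\sigma(1)=\prod_sP^{2^s}=P^{q-1}$, and this function equals $1$ at every nonzero point. Hence, for $i\in I$,
$$\iota(\mathbf e_i)\sigma(1)=x_i=\sigma(Y^{I\setminus\{i\}}).$$
Lemma \ref{jacobian} now gives $\tau(J^{-1}\mathbf e_i)=Y^{I\setminus\{i\}}$. The vectors $J^{-1}\mathbf e_i$ generate $\Lambda\otimes V$. So all values of $\tau$ lie in the ideal generated by the monomials $Y^{I\setminus\{i\}}$.

Next let $I'=\{0,\dots,\ell-1\}\times\{1,\dots,n\}$. Write $V=V'\oplus V''$, where the summands are spanned by the basis vectors inside and outside $I'$. Give $V'$ the product obtained by projecting along $V''$. Let $\mathcal A'=\F_q[a_1,\dots,a_n]/\mm^{[L]}$ and $\iota'(\mathbf e_{s,i})=a_i^{2^s}$. Condition (\ref{square}) still holds: for $s=\ell-1$ both sides vanish, because $\ell<e$. The projection deletes from $\mu_{s,ij}$ only monomials in $\mm^{[L]}$. So $\sigma'(1)$ is the class of $P_0\cdots P_{\ell-1}$.

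For $v\in V'$, the operator $R_v$ vanishes on $V''$, and it induces $R'_v$ on $V/V''\cong V'$. It follows that $\tau'(v)$ is obtained from $\tau(v)$ by setting $Y_j=0$ for all $j\notin I'$. There are at least $n\ge2$ such indices $j$, so every $Y^{I\setminus\{i\}}$ becomes zero. Hence $\tau'=0$, and Lemma \ref{jacobian} gives $a_i\sigma'(1)=0$ in $\mathcal A'$.

The last assertion holds because the elements of $\mathcal A'$ annihilated by all $a_i$ are the multiples of $(a_1\cdots a_n)^{L-1}$.
\end{proof}

\begin{remark}
The conclusion resembles Fedder's criterion \cite{F83}, with a product of different polynomials in place of a power. For $n=2$ it recovers the theorem of Cohen and Ganley. Write $P=a_1a_2+\sum_tv_t^{2^t}$ with linear forms $v_t$, and let $e\ge2$. The case $\ell=1$ gives $v_0=0$. If $d\in\{1,\dots,e-2\}$ were least with $v_{e-d}\ne0$, then the lowest form of $P_0\cdots P_d$ would have degree $2^{d+1}-1$, and could not lie in $\mm^{[2^{d+1}]}$. So $\cM$ is an $\F_q$-space, and the semifield is a field.
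\end{remark}

\section{Codebooks from additive sets of dimension three}

In this section $n=3$ and $e\ge2$. By Lemma \ref{diag},
$$M(a)=\begin{pmatrix}a_1^2&m_3&m_2\\ m_3&a_2^2&m_1\\ m_2&m_1&a_3^2\end{pmatrix},\qquad
\begin{pmatrix}m_1\\ m_2\\ m_3\end{pmatrix}=\sum_{t=0}^{e-1}W_t\,a^{[2^t]},$$
for some $3\times3$ matrices $W_t$ over $\F_q$. Then $P=a_1a_2a_3+\sum_ta^TW_ta^{[2^t]}$. Put
$$b=a^TW_0a,\qquad c=a_1a_2a_3+a^TW_1a^{[2]},$$
and define the Frobenius forms
$$h_r=\big(a^{[2^r]}\big)^T\,W_{e-r}^{[2^r]}\,a\qquad(1\le r\le e-2).$$
The form $h_r$ has degree $2^r+1$, and it is zero only if $W_{e-r}=0$. The cubic $c$ contains the monomial $a_1a_2a_3$. Hence $c\notin\mm^{[2]}$, and in particular $c$ is squarefree.

By (\ref{Ps}), with the index of $W$ read modulo $e$,
\begin{equation}\label{Psfull}
P_s=(a_1a_2a_3)^{2^s}+\sum_{t=0}^{e-1}\big(a^{[2^s]}\big)^TW_{t-s}^{[2^s]}\,a^{[2^t]}.
\end{equation}
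For $0\le s\le e-2$, sorting these terms by increasing degree gives
\begin{equation}\label{Pssorted}
P_s=h_s+h_{s-1}^2+\dots+h_1^{2^{s-1}}+b^{2^s}+c^{2^s}+(\text{terms of degree}\ge5\cdot2^s).
\end{equation}
Proposition \ref{window} with $\ell=1$ gives $b\in\mm^{[2]}$. Thus $b=u^2$ for a linear form $u$.

The main step is to show that all $h_r$ vanish. In Lemmas \ref{first} and \ref{all} we suppose that they do not. We let $d$ be least with $h_d\ne0$, and we put $D=2^d$.

\begin{lemma}\label{first}
There are nonzero linear forms $z$ and $v_d$ over $\F_q$ such that $h_d=z^Dv_d$ and $u\in\F_qz$.
\end{lemma}
\begin{proof}
Write $h=h_d$. Suppose first that $u\ne0$. By (\ref{Pssorted}), the lowest form of $P_0\cdots P_d$ is $u^{2D-2}h$. Its degree is $3D-1$, so it lies in $\mm^{[2D]}$ by Proposition \ref{window}. Take coordinates with $u=a_1$. The exponents in $h$ are at most $D+1<2D$. So each monomial $a_i^Da_j$ of $h$ must be divisible by $a_1^2$, which forces $i=1$. Thus we can take $z=u$.

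Now let $u=0$. Suppose that $h$ has rank at least two. We derive a contradiction.

If $d=e-2$, then $q\ge8$ and $P=c+f$, where $f=a^TW_2a^{[4]}\ne0$. We have
$$P(\lambda a)=\lambda^3\big(c(a)+\lambda^2f(a)\big),$$
and this vanishes for some $\lambda\ne0$ whenever $c(a)f(a)\ne0$. So the nonzero form $cf$ of degree $8\le q$ vanishes on $\F_q^3$, which is impossible.

Hence $d\le e-3$. Put $L=2D$ and $g=c^{D-1}h$, a form of degree $2L-2$. By (\ref{Pssorted}),
\begin{align*}
P_0\cdots P_d&=g+(\text{terms of degree}\ge 2L),\\
P_{d+1}&=h_{d+1}+h^2+(\text{terms of degree}\ge 3L).
\end{align*}
The forms $h_{d+1}$ and $h^2$ have degrees $L+1$ and $L+2$. So the component of degree $3L$ of $P_0\cdots P_{d+1}$ is $gh^2$. Proposition \ref{window}, with $\ell=d+1$ and $\ell=d+2$, gives
$$g\in\mm^{[L]},\qquad gh^2\in\mm^{[2L]}.$$
Write $g=\sum_ia_i^Lg_i$ with $\deg g_i=L-2$, and write $h=\sum_ia_i^Dw_i$. Lemma \ref{product} with $p=h^2$ gives
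$$w_i^2\,g+g_ih^2=\rho_i^L\qquad(i=1,2,3)$$
with quadratic forms $\rho_i$. The left side is divisible by $h$, and $h$ is squarefree of degree at least $3$ by Lemma \ref{squarefree}. Hence $\rho_i=0$, and $h^2$ divides $w_i^2g$ for all $i$. Two of the $w_i$ are coprime, so $h^2$ divides $g$. Then $h$ divides $c^{D-1}$, and therefore $h$ divides $c$. But $h\in\mm^{[2]}$ and $c\notin\mm^{[2]}$. This contradiction shows that $h$ has rank one.
\end{proof}

\begin{lemma}\label{all}
For $d\le\ell\le e-2$ there is a linear form $v_\ell$ with $h_\ell=z^{2^\ell}v_\ell$.
\end{lemma}
\begin{proof}
We use induction on $\ell$. Let $\ell>d$ and $L=2^\ell$. We may assume that $h_\ell\ne0$.

For $d\le s<\ell$, let $r(s)$ be the largest $r\le s$ with $h_r\ne0$. By (\ref{Pssorted}) and the induction hypothesis, the lowest form of $P_0\cdots P_{\ell-1}$ is
\begin{equation}\label{lowest}
g=g^*\,z^{L-D}\prod_{s=d}^{\ell-1}v_{r(s)}^{2^{s-r(s)}},
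\end{equation}
where $g^*=c^{D-1}$ if $u=0$, and $g^*=u^{2D-2}$ otherwise. Since $r(s)\ge d$, the product over $s$ has degree at most $L/D-1$. Hence
$$\deg g\le3(D-1)+(L-D)+(L/D-1)=2L-2-(L/D-2)(D-1)\le2L-2.$$
The lowest form of $P_0\cdots P_\ell$ is $gh_\ell$. So Proposition \ref{window} gives $g\in\mm^{[L]}$ and $gh_\ell\in\mm^{[2L]}$. Write $g=\sum_ia_i^Lg_i$ and $h_\ell=\sum_ia_i^Lw_i$. The $g_i$ have degree at most $L-2$, so Lemma \ref{product} gives
\begin{equation}\label{prop}
w_i\,g=g_i\,h_\ell\qquad(i=1,2,3).
\end{equation}

Suppose that $h_\ell$ has rank at least two. Then $h_\ell$ divides $g$ by (\ref{prop}), and it is squarefree. By (\ref{lowest}) it divides the product of $c$, $z$ and the nonzero forms among $v_d,\dots,v_{\ell-1}$. Thus
$$2^\ell+1\le4+\ell-d.$$
This forces $\ell=2$ and $d=1$, and then $h_2$ is a constant multiple of $czv_1$. As $h_2$ is squarefree, we can take coordinates with $z=a_1$ and $v_1=a_2$. The only monomials $a_i^4a_j$ divisible by $a_1a_2$ are $a_1^4a_2$ and $a_2^4a_1$. So $c$ is a combination of $a_1^3$ and $a_2^3$, contrary to $c\notin\mm^{[2]}$.

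Therefore $h_\ell=y^Lw$ with nonzero linear forms $y$ and $w$. Every $w_i$ is a multiple of $w$, so (\ref{prop}) shows that $y^L$ divides $g$. Recall that $c$ is squarefree and $u\in\F_qz$. By (\ref{lowest}), a linear form not proportional to $z$ divides $g$ at most $(D-1)+(L/D-1)<L$ times. So $y$ is proportional to $z$.
\end{proof}

\begin{lemma}\label{vanish}
We have $W_t=0$ for $2\le t\le e-1$, and $u=0$.
\end{lemma}
\begin{proof}
Suppose that some $h_r$ is nonzero, and keep the notation above. By Lemma \ref{all}, every entry of the row vector $a^TW_t$ is a multiple of $z$ when $2\le t\le e-1$. Also $z$ divides $u$. So (\ref{Psfull}) gives
$$P_s\equiv c^{2^s}\pmod z\qquad(0\le s\le e-2).$$
Take coordinates over $\F_q$ with $z=a_1$, and put $\bar c=c(0,a_2,a_3)$. Then $\bar c$ agrees with $P$ on the plane $z=0$. So it is a binary cubic without nontrivial zeros over $\F_q$. It is therefore irreducible, and it has three distinct linear factors over $\overline{\F}_q$. After a substitution in $a_2,a_3$ over $\overline{\F}_q$, we may assume that $\bar c$ is a nonzero multiple of $a_2a_3(a_2+a_3)$.

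Put $G=P_0\cdots P_{d-1}$. By (\ref{Psfull}), $P_d\equiv h_d+c^D$ modulo $\mm^{[2D]}$. Every quartic form in three variables lies in $\mm^{[2]}$, so $c^D\mm^{[D]}\subseteq\mm^{[2D]}$. Proposition \ref{window} gives $a_iG\in\mm^{[D]}$ and $a_iGP_d\in\mm^{[2D]}$. It follows that $a_iGh_d\in\mm^{[2D]}$ for all $i$. Thus every monomial of $Gh_d$ of degree less than $6D-3$ has an exponent that is at least $2D$.

Now collect the terms of $Gh_d=a_1^DGv_d$ with the least power of $a_1$. They form
$$a_1^D\,\bar c^{\,D-1}\,v_d(0,a_2,a_3)$$
if this is nonzero, and a nonzero multiple of $a_1^{D+1}\bar c^{\,D-1}$ otherwise. In both cases the degree is $4D-2<6D-3$, and all exponents are at most $2D-1$. This is a contradiction. Hence all $h_r$ vanish.

Now $P=c+u^2$, and $P(\lambda a)=\lambda^2(\lambda c(a)+u(a)^2)$. This vanishes for some $\lambda\ne0$ whenever $c(a)u(a)\ne0$. So the form $cu$ of degree $4\le q$ vanishes on $\F_q^3$, and therefore $u=0$.
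\end{proof}

Let $F=\F_{q^3}$ and $T=\tr_e^{3e}$. For $\varepsilon\in\{0,1\}$, let $\cM_\varepsilon$ be the set of symmetric $\F_q$-bilinear forms
$$B_\alpha(x,y)=T(\alpha^2xy)+\varepsilon\big(T(x)T(\alpha y)+T(y)T(\alpha x)\big),\qquad\alpha\in F.$$
We identify these forms with matrices by choosing a basis of $F$. The set $\cM_0$ gives the Desarguesian spread, and $\cM_1$ gives a spread of Kantor \cite{K82}.

\begin{theorem}\label{main}
Let $q\ge4$ be even. Every additive spread set of dimension three over $\F_q$ is equivalent to $\cM_0$ or $\cM_1$, and the spread of $\cM_1$ is not Desarguesian. Thus $\PG(5,q)$ has exactly two symplectic semifield spreads up to equivalence.
\end{theorem}
\begin{proof}
By Lemma \ref{vanish}, $W_0$ is alternating and $P=c$. Hence
\begin{equation}\label{split}
M(a)=M'(a)+a\zeta^T+\zeta a^T
\end{equation}
for some $\zeta\in\F_q^3$, where $M'(a)$ is obtained from $M(a)$ by replacing $W_0$ with $0$. The entries of $W_1$ are coefficients of $c$, so $c$ determines $M'$.

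The plane cubic $c=0$ has no rational point. An absolutely irreducible cubic has one, by the Hasse bound if it is smooth and by the uniqueness of its singular point otherwise. A cubic that contains a rational line also has one. So the cubic consists of three conjugate lines. Thus $c$ is a constant multiple of the norm of $\alpha(a)$, for an $\F_q$-linear bijection $\alpha:\F_q^3\to F$.

Define the linear bijection $\beta:\F_q^3\to F$ by $a^Tx=T(\alpha(a)\beta(x))$. Let $M''(a)$ be the matrix of the form $T(\alpha(a)^2\beta(x)\beta(y))$. Its diagonal is $a^{[2]}$, its entries are linear in $a^{[2]}$, and its determinant is a constant multiple of the squared norm of $\alpha(a)$. So the cubic attached to $M''$ is a multiple of $c$. Both cubics contain $a_1a_2a_3$ with coefficient $1$. They are therefore equal, and $M'=M''$.

After the change of variable $\beta$, equation (\ref{split}) says that $\cM$ consists of the forms
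$$T(\alpha^2xy)+T(\xi x)T(\alpha y)+T(\xi y)T(\alpha x),\qquad\alpha\in F,$$
for a fixed $\xi\in F$. If $\xi=0$, this is $\cM_0$. Otherwise we replace $x,y,\alpha$ by $x/\xi,\,y/\xi,\,\xi\alpha$ and obtain $\cM_1$. Conversely, $\zeta$ does not affect the determinant of (\ref{split}), so both sets are spread sets.

If the spread of $\cM_1$ were Desarguesian, its kernel would be a field of order $q^3$ containing $\F_q$. The maps $(x,y)\mapsto(x,\lambda y)$ with $\lambda\in\F_q^*$ would be linear over this field, so they would preserve the spread. Then $\cM_1$ would be an $\F_q$-space. But for $\lambda\in\F_q\setminus\F_2$ and $\alpha\notin\F_q$, the forms $\lambda^2B_\alpha$ and $B_{\lambda\alpha}$ are different and have the same diagonal. This contradicts Lemma \ref{diag}.
\end{proof}

\begin{theorem}\label{codebooks}
Let $m=3e$ with $e\ge2$. Up to unitary equivalence, the additive complete sets of dimension three over $\F_{2^e}$ give exactly two $(2^{2m}+2^m,2^m)$ codebooks meeting the Levenshtein bound. They come from the sets $\{f_\alpha:\alpha\in\F_{2^m}\}$ with
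$$f_\alpha(x)=\mathrm{Tr}_1^m(\widehat{\alpha x})+2\varepsilon\,\tr_1^e\big(\tr_e^m(x)\,\tr_e^m(\alpha x)\big),\qquad\varepsilon\in\{0,1\}.$$
\end{theorem}
\begin{proof}
The bilinear form of $f_\alpha$ is $\tr_1^e\circ B_\alpha$. Now apply Theorem \ref{main} and Section 2.2.
\end{proof}

\begin{proposition}\label{knuth}
Let $q\ge4$ be even. A commutative semifield of order $q^3$ whose middle nucleus contains $\F_q$ is either a field or isotopic to Knuth's presemifield on $\F_{q^3}$,
$$x*y=xy+\big(xT(y)+yT(x)\big)^2.$$
\end{proposition}
\begin{proof}
We have
$$\tr_1^e\big(B_\alpha(x,y)\big)=\tr_1^m\Big(\alpha^2\big(xy+\varepsilon(xT(y)+yT(x))^2\big)\Big).$$
The set of forms (\ref{semifield}) determines the product up to an additive bijection of its values. So the claim follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
For $q=2$ we have $a=a^{[2]}$, so $M(a)$ can be written with $W_1$ alone. The proof of Theorem \ref{main} then gives only $\cM_0$.
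\end{remark}

\section{Additive sets with a large centre}

This section is independent of Sections 3 and 4. Let $(S,*)$ be a commutative semifield whose centre is exactly $\F_q$, with $q$ even, and let $n\ge2$ be its dimension over $\F_q$. Put $k=\overline{\F}_q$.

We follow Menichetti \cite{M96} in studying the determinant of multiplication over $k$. For general semifields this form can split, as it does for twisted fields; see also the counterexamples to Kaplansky's conjecture in \cite{NZ26}. We show that it cannot split here. The proof uses the fixed vectors of a family of Frobenius-linear maps, as is done for Frobenius liftings in \cite{AWZ21}.

Let $\mathbf e_1,\dots,\mathbf e_n$ be a basis of $S$. Squaring is semilinear and injective, so the elements $\mathbf e_r*\mathbf e_r$ also form a basis. Write $\mathbf e_i*\mathbf e_j=\sum_rc_{ij}^r\,(\mathbf e_r*\mathbf e_r)$. For $a,x\in k^n$ define
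$$M(a)=\Big(\sum_rc_{ij}^ra_r^2\Big)_{i,j},\qquad C(x)=\Big(\sum_jc_{ij}^rx_j\Big)_{i,r},$$
and put
$$\Phi_x(a)=M(a)x=C(x)a^{[2]},\qquad\Delta(x)=\det C(x).$$
The matrix $M(a)$ is symmetric with diagonal $a^{[2]}$. If $1_S$ is the identity of $S$, then $C(x)C(1_S)^{-1}$ is the transposed matrix of multiplication by $x$. So $\Delta$ is a form of degree $n$ without nontrivial zeros in $\F_q^n$.

\begin{lemma}\label{pencil}
Let $\Delta(x_1)\ne0$. For all $x_0$ in a dense open subset of $k^n$, the maps $\Phi_{x_0}$ and $\Phi_{x_1}$ have no common invariant subspace other than $0$ and $k^n$.
\end{lemma}
\begin{proof}
The multiplications act irreducibly on $S$, and a linear map that commutes with all of them is multiplication by a central element. By the density theorem they generate the full matrix algebra over $\F_q$. A subspace invariant under all $\Phi_x$ is invariant under all $\Phi_x\Phi_{1_S}^{-1}=C(x)C(1_S)^{-1}$. So it is $0$ or $k^n$.

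The map $\Phi_{x_1}$ is bijective and Frobenius-linear. By Lang's theorem it has $2^n$ fixed vectors, and each of its invariant subspaces is spanned by fixed vectors. So it has finitely many invariant subspaces. For each nontrivial one, the $x_0$ such that $\Phi_{x_0}$ preserves it form a proper subspace of $k^n$.
\end{proof}

Let $Z\ne\{0\}$ be an irreducible closed cone in $k^n$. Let $Z^\circ$ be the open subset of $Z$ on which the corank of $M(a)$ takes its least value $\gamma$. Note that $0\notin Z^\circ$. Put
\begin{align*}
\mathcal K(Z)&=\{(x,a):a\in Z^\circ,\ M(a)x=0\},\\
\mathcal E(Z)&=\{(x,a):a\in Z^\circ,\ M(a)x=a\}.
\end{align*}
If $M(a)y=0$, then $(a^Ty)^2=y^TM(a)y=0$. Since $M(a)$ is symmetric, $a$ lies in its image. So $\mathcal K(Z)$ is a vector bundle and $\mathcal E(Z)$ is an affine bundle over $Z^\circ$, and both are irreducible of dimension $\dim Z+\gamma$.

For fixed $x$, the system $a+C(x)a^{[2]}=0$ has the identity as its Jacobian matrix, so it has finitely many solutions. Hence
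\begin{equation}\label{dim}
\dim Z+\gamma\le n.
\end{equation}
We call $Z$ \emph{special} if equality holds. In that case $\mathcal E(Z)$ projects onto a dense set of vectors $x$. The cone $k^n$ is special.

\begin{lemma}\label{special}
Let $Z$ be special and $\Delta(x)=0$. Then $M(a)x=0$ for some nonzero $a\in Z$.
\end{lemma}
\begin{proof}
The vectors $x$ for which such an $a$ exists form a closed set. Fix $x_1$ with $\Delta(x_1)\ne0$. Every line $x(t)=x_0+tx_1$ meets every component of $\{\Delta=0\}$. So it suffices to treat the zeros of $\Delta$ on this line, for all $x_0$ in a dense open set. We take $x_0$ as in Lemma \ref{pencil}, and in the interior of the projection of $\mathcal E(Z)$.

Let $\Omega$ be an algebraic closure of $k(t)$, and put $C=C(x(t))$. By the choice of $x_0$, there is a nonzero $a\in Z(\Omega)$ with $Ca^{[2]}=a$. Its coordinates are separable over $k(t)$, since the Jacobian matrix is invertible. Let $O$ be the set of its conjugates. The $\Omega$-span of $O$ is defined over $k(t)$, and it is stable under $y\mapsto Cy^{[2]}$. Its intersection with $k[t]^n$ is a direct summand, say of rank $r$.

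Choose a basis of this summand for which the degrees $d_1,\dots,d_r$ have the least sum. Then the leading coefficient vectors are independent, since a dependence would allow one degree to be lowered. Let $U$ be the $n\times r$ matrix with this basis as its columns. Then
\begin{equation}\label{UH}
\big(C(x_0)+tC(x_1)\big)U^{[2]}=UH
\end{equation}
for an $r\times r$ matrix $H$ over $k[t]$. The columns on the left have degrees $2d_i+1$ and independent leading coefficient vectors. Comparing the $r\times r$ minors gives
$$\deg\det H=\sum_i(d_i+1).$$

The coefficient vectors of the columns of $U$ span a nonzero subspace of $k^n$ of dimension at most $\sum_i(d_i+1)$. The even powers of $t$ in (\ref{UH}) show that this subspace is invariant under $\Phi_{x_0}$. The odd powers show that it is invariant under $\Phi_{x_1}$. By Lemma \ref{pencil} it is $k^n$, so $\deg\det H\ge n$.

Complete $U$ to a matrix $\widetilde U\in\mathrm{GL}_n(k[t])$. Then $\widetilde U^{-1}C\widetilde U^{[2]}$ is block triangular with diagonal block $H$. So $\det H$ divides $\Delta(x(t))$, which has degree $n$. The two polynomials are therefore proportional.

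Choose $r$ independent vectors of $O$, and write them as the columns of $UX$ with $X\in\mathrm{GL}_r(\Omega)$. By (\ref{UH}) we have $X=HX^{[2]}$, so $\det X=1/\det H$. Let $\Delta(x(t_0))=0$, and extend the valuation at $t_0$ to $\Omega$. Then $X$ is not integral. Since $U$ has a left inverse over $k[t]$, some $a\in O$ is not integral.

Write $a=a'/\pi$, where $\pi$ has positive valuation and $a'$ is integral with nonzero reduction $\bar a$. Then $\bar a\in Z$, because $Z$ is a cone. Reducing the equation $Ca'^{[2]}=\pi a'$ gives $M(\bar a)x(t_0)=0$.
\end{proof}

\begin{lemma}\label{irreducible}
The hypersurface $\{\Delta=0\}$ is irreducible over $k$.
\end{lemma}
\begin{proof}
Let $Z$ be a special cone of least dimension, and let $\mathcal H$ be a component of the hypersurface. By Lemma \ref{special}, the variety
$$\{(x,a):x\in\mathcal H,\ 0\ne a\in Z,\ M(a)x=0\}$$
has a component $\mathcal W$ that dominates $\mathcal H$. It is invariant under scaling $a$, so $\dim\mathcal W\ge n$.

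Let $Z'\subseteq Z$ be the closure of the projection of $\mathcal W$ to the second factor. A dense open subset of $\mathcal W$ lies in $\mathcal K(Z')$. By (\ref{dim}), the cone $Z'$ is special, and $\mathcal W$ has the same closure as $\mathcal K(Z')$. The choice of $Z$ gives $Z'=Z$. So $\mathcal H$ is the closure of the projection of $\mathcal K(Z)$ to the first factor, which does not depend on $\mathcal H$.
\end{proof}

\begin{theorem}\label{centre}
A commutative semifield of even order with centre $\F_q$ and dimension $n\ge2$ over $\F_q$ satisfies $q<9n^{13/3}$. Hence, if $q\ge9n^{13/3}$, every spread set of dimension $n$ that is an $\F_q$-space gives the $\Z_4$-Kerdock codebook.
\end{theorem}
\begin{proof}
Cafure and Matera \cite[Theorem 5.2]{CM06} proved the following for an absolutely irreducible hypersurface of degree $\delta$ defined over $\F_q$. Its number of points in $\F_q^n$ differs from $q^{n-1}$ by at most
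$$(\delta-1)(\delta-2)q^{n-3/2}+5\delta^{13/3}q^{n-2}.$$
By Lemma \ref{irreducible}, this applies to $\{\Delta=0\}$ with $\delta\le n$. If $q\ge9n^{13/3}$, then $\Delta$ has at least $q^{n-1}(1-\frac13-\frac59)>1$ zeros in $\F_q^n$. This is a contradiction.

In the second statement, the centre of the associated semifield contains $\F_q$, and the dimension over the centre is at most $n$. By the first statement this dimension is $1$. So the semifield is a field.
\end{proof}

\section{Conclusion}

We determined all optimal codebooks that come from additive sets of $\Z_4$-valued quadratic forms of dimension three over a subfield. This classifies the symplectic semifield spreads of $\PG(5,q)$ for every even $q$, and it shows that the subfield construction accounts for all of them. In arbitrary dimension, we bounded the centre of a proper commutative semifield of even order by a polynomial in the dimension.

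We have not classified the additive sets of dimension $n\ge4$ with a small centre. Proposition \ref{window} still applies to them, but the lowest forms can then have degree too large for Lemma \ref{product}. It remains open whether, for fixed $n$ and large even $q$, every symplectic semifield spread of $\PG(2n-1,q)$ is one of those of Kantor and Williams \cite{KW04}.

\end{document}
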